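# Verification of Weakly Acyclic Knowledge and Action Bases: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A Knowledge and Action Base (KAB) couples a *DL-Lite* knowledge base with actions that may create individuals and assert equalities between them. Bagheri Hariri et al. proved that first-order $\mu$-calculus properties of weakly acyclic KABs can be verified. We give a short, direct proof: if actions use only the shallowest names of each individual, then the behavior of the system is unchanged, and a single induction bounds the height of all terms. The procedure runs in EXPTIME when the arity of the functions and the rank of the dependency graph are bounded, as they are in the original proof. Such a proviso is necessary: with no bound on these parameters the problem is in 3EXPTIME and is 2EXPTIME-hard.

## 1. Introduction

Processes that manipulate data usually have infinitely many states, so verifying them calls for a faithful finite abstraction (Vianu, 2009). *Knowledge and Action Bases* (KABs), introduced by Bagheri Hariri et al. (2012, 2013a), pose this problem for data held in a description logic knowledge base. Their actions create new individuals, named by function terms, and different terms may later turn out to name the same individual. Verification is undecidable in general. The main result of Bagheri Hariri et al. (2013a, Theorem 7) is that for *weakly acyclic* KABs, verification of the first-order $\mu$-calculus $\mu\mathcal{L}_A$ is decidable in EXPTIME.

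The difficulty is equality, which lets even a weakly acyclic KAB produce infinitely many terms. The original proof normalizes the KAB by splitting queries, making joins explicit, and adding an auxiliary concept. It then changes the execution semantics and builds a third KAB, the positive dominant. It checks that both transformations preserve weak acyclicity and that the dominant produces every term of the normalized system. Finally, it counts the terms of the dominant by adapting the chase argument of Fagin, Kolaitis, Miller, and Popa (2005).

We leave the KAB as it is and impose one rule on its execution: *among terms known to be equal, use only those of least height*. Queries cannot tell equal terms apart, so the rule does not affect behavior. A term selected by a query is then no higher than the stored term that supports it, so heights can be read off the dependency graph. No auxiliary KAB and no chase are needed.

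The complexity claim needs one clarification. The original theorem says "EXPTIME in the size of the KAB", while its proof treats the rank of the dependency graph and the arity of the functions as constants (Bagheri Hariri et al., 2013a, proof of Lemma 14). We prove decidability for all weakly acyclic KABs, and the EXPTIME bound whenever these two numbers are bounded, with the whole KAB and the formula as input. We also show that the EXPTIME bound is false if they are unrestricted.

Sections 2 to 4 recall the setting. Section 5 contains the proof, and Section 6 the lower bound. Section 7 discusses earlier work, and Section 8 gives closing remarks.

## 2. Knowledge Base Formalism

Let $N$ range over concept names and $P$ over role names. A role $R$ is $P$ or $P^-$, and a basic concept $B$ is $N$ or $\exists R$. A *TBox* $T$ is a finite set of assertions
$$B\sqsubseteq B',\qquad B\sqsubseteq\neg B',\qquad R\sqsubseteq R',\qquad R\sqsubseteq\neg R',\qquad (\mathsf{funct}\ R),$$
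where a role name used in a functionality assertion does not occur on the right of an inclusion $R\sqsubseteq R'$. *Terms* are built from constants and function symbols of positive arity. An *ABox* $A$ is a finite set of assertions $N(t)$, $P(t,u)$, and $t=u$. Their arguments form its active domain $\mathrm{ADOM}(A)$.

The semantics is that of first-order logic, without the unique name assumption (UNA). We call $A$ *consistent* if $(T,A)$ has a model. For arbitrary terms we write $t\approx_A u$ if $(T,A)\models t=u$. This relation is a congruence. We set
$$\mathrm{EQ}(T,A)=\{\,t=u \mid t,u\in \mathrm{ADOM}(A),\ t\approx_A u\,\}.$$

A *union of conjunctive queries* (UCQ) $q$ is a disjunction of existentially quantified conjunctions of concept and role atoms over variables and constants. Each free variable occurs in each disjunct. *ECQs* are given by
$$Q\longrightarrow [q]\mid [x=y]\mid \neg Q\mid Q_1\wedge Q_2\mid \exists x.Q .$$
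For a substitution $\sigma$ of terms for variables, $T,A,\sigma\models Q$ is defined by reading $[\varphi]$ as $(T,A)\models\varphi\sigma$ and letting $\exists x$ range over $\mathrm{ADOM}(A)$. An *answer* to $Q$ in $A$ is a satisfying substitution for its free variables with values in $\mathrm{ADOM}(A)$.

Let $A/{\approx_A}$ be the database formed by the concept and role assertions of $A$, each term being read as its class. A *rewriting* of $q$ is a UCQ $\mathit{rew}_T(q)$, in which every free variable of $q$ occurs in some atom, such that for all consistent $A$ and all $\sigma$,
$$(T,A)\models q\sigma\quad\text{iff}\quad \mathit{rew}_T(q)\sigma \text{ is true in } A/{\approx_A}. \tag{1}$$
As usual, a disjunct of a rewriting may identify a free variable with a constant of $q$ or with another free variable. In the latter case, each of the two counts as occurring wherever the other does.

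From the theory of *DL-Lite* we need only the following standard facts (Calvanese et al., 2007; Poggi et al., 2008; Artale et al., 2009, Section 8).

**Theorem 1** *Let $D$ range over ABoxes without function terms and equalities that, read as databases, satisfy the functionality assertions of $T$. Adopting the UNA changes neither the consistency of $D$ nor the UCQs entailed by $(T,D)$, and consistency is decidable in polynomial time. Given $T$ and $q$, the reformulation algorithm computes in exponential time, disjunct by disjunct, a UCQ whose answers over each consistent database $D$ are the answers to $[q]$ in $D$. Its disjuncts include those of $q$, and each has no more atoms than $q$.*

These facts extend to function terms and equalities by the usual quotient construction.

**Lemma 2** *(a) If $A$ is consistent, then for all terms $t,u$ we have $t\approx_A u$ iff $\mathrm{EQ}(T,A)\models t=u$. (b) Every UCQ has a rewriting. (c) Consistency and satisfaction of ECQs are decidable in exponential time, also when terms are stored with shared subterms.*

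*Proof.* Let $\cong$ be the least congruence on terms that contains the equalities of $A$ and obeys the following rule, where $P^-(t,u)$ stands for $P(u,t)$: if $(\mathsf{funct}\ R)\in T$, $R(t,u),R(t',u')\in A$, and $t\cong t'$, then $u\cong u'$. This congruence is generated by pairs from $\mathrm{ADOM}(A)$. It can be decided in polynomial time by alternating the rule with congruence closure (Nelson & Oppen, 1980). Regard its classes as constants, so that Theorem 1 applies to $D=A/{\cong}$.

A model of $(T,A)$ identifies $\cong$-related terms, and so gives a model of $(T,D)$. Conversely, a UNA model of $(T,D)$ gives a model of $(T,A)$ by interpreting each term as its class. Hence $A$ is consistent iff $D$ is. In that case $\approx_A$ equals $\cong$, and $A$ and $D$ entail the same UCQs when terms are read as classes. This gives (a).

For (b), run the reformulation algorithm with the constants of $q$ treated as extra free variables, since distinct constants may share a class. For (c), test $D$ for consistency and evaluate the rewritten ECQ by exhaustive search. □

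## 3. Knowledge and Action Bases

A *KAB* $\mathcal K=(T,A_0,\Gamma,\Pi)$ consists of a TBox, a consistent initial ABox, a finite set of actions, and a finite set of rules. An *action* $\gamma$ has a list of parameters and a finite set of *effects*
$$[q^+]\wedge Q^-\rightsquigarrow H .$$
Here $q^+$ is a UCQ, and $Q^-$ is an ECQ whose free variables are among those of $q^+$. The *head* $H$ is a set of ABox assertions, possibly including equalities. Its arguments are constants, free variables of $q^+$, or terms $f(\vec x)$ over such variables. Parameters used in an effect count among the free variables of $q^+$, and the constants in $\Gamma$ belong to $\mathrm{ADOM}(A_0)$. A *rule* has the form $Q\mapsto\gamma$, where the free variables of the ECQ $Q$ are the parameters of $\gamma$.

Let $\theta$ assign terms to the parameters of $\gamma$. A *match* of an effect for $\theta$ in $A$ is an answer to $[q^+]\wedge Q^-$ in $A$ that agrees with $\theta$ on the parameters. The result of the action is
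$$\mathrm{DO}(T,A,\gamma\theta)=\mathrm{EQ}(T,A)\cup\bigcup H\sigma,$$
where the union ranges over the effects of $\gamma$ and their matches $\sigma$.

The transition system $\Upsilon_{\mathcal K}$ has a transition $A\Rightarrow \mathrm{DO}(T,A,\gamma\theta)$ whenever $Q\mapsto\gamma$ is a rule, $\theta$ is an answer to $Q$ in $A$, and the result is consistent. Its states are the ABoxes reachable from $A_0$.

A successor $A'$ of $A$ contains $\mathrm{EQ}(T,A)$, including its reflexive equalities. With Lemma 2(a), this shows that terms and equalities persist:
$$\mathrm{ADOM}(A)\subseteq\mathrm{ADOM}(A')\qquad\text{and}\qquad{\approx_A}\subseteq{\approx_{A'}}. \tag{2}$$

## 4. Verification Formalism

The formulae of $\mu\mathcal L_A$ are
$$\Phi\longrightarrow Q\mid\neg\Phi\mid\Phi_1\wedge\Phi_2\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Z\mid\mu Z.\Phi,$$
where $Q$ is an ECQ, and in $\mu Z.\Phi$ the variable $Z$ occurs only under an even number of negations.

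Let $\Upsilon$ be a transition system whose states are ABoxes. Let $v$ map individual variables to terms, and let $V$ map predicate variables to sets of states. The set of states $(\Phi)^\Upsilon_{v,V}$ is defined by complement and intersection for $\neg$ and $\wedge$, and by
$$\begin{aligned}
(Q)^\Upsilon_{v,V}&=\{A\mid T,A,v\models Q\},\\
(\exists x.\Phi)^\Upsilon_{v,V}&=\{A\mid A\in(\Phi)^\Upsilon_{v[x/t],V}\text{ for some }t\in\mathrm{ADOM}(A)\},\\
(\langle-\rangle\Phi)^\Upsilon_{v,V}&=\{A\mid A\Rightarrow A'\text{ for some }A'\in(\Phi)^\Upsilon_{v,V}\},\\
(Z)^\Upsilon_{v,V}&=V(Z),\\
(\mu Z.\Phi)^\Upsilon_{v,V}&=\text{the least fixpoint of }\mathcal E\mapsto(\Phi)^\Upsilon_{v,V[Z/\mathcal E]}.
\end{aligned}$$
For closed $\Phi$ we write $\Upsilon\models\Phi$ if the initial state lies in this set. *Verification* asks whether $\Upsilon_{\mathcal K}\models\Phi$.

## 5. Verification of Weakly Acyclic KABs

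A *position* is an argument place of a concept or role name of $\mathcal K$. Fix a rewriting of each $q^+$; the proof works for any choice. The *dependency graph* has the positions as nodes. For each effect, each free variable $x$ of $q^+$, and each position $p$ at which $x$ occurs in $\mathit{rew}_T(q^+)$, it has

- a *normal* edge from $p$ to each position at which $H$ has the argument $x$;
- a *special* edge from $p$ to each position at which $H$ has an argument $f(\dots,x,\dots)$.

The KAB is *weakly acyclic* if no cycle contains a special edge. In that case, let $\mathrm{rank}(p)$ be the largest number of special edges on a path ending in $p$. It is at most the number of positions. The *rank* $r$ of $\mathcal K$ is the largest rank of a position, and its *arity* $a$ is the largest arity of a function symbol in $\Gamma$ (zero if there is none).

**Theorem 3** *Let $\mathcal K$ be a weakly acyclic KAB of rank $r$ and arity $a$, let $\Phi$ be a closed $\mu\mathcal L_A$ formula, and put $M=|\mathcal K|^{(a+1)^{r+1}}$. Whether $\Upsilon_{\mathcal K}\models\Phi$ can be decided in time $2^{\mathrm{poly}(M+|\Phi|)}$.*

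*In particular, verification is in EXPTIME in the size of $\mathcal K$ and $\Phi$ when $r$ and $a$ are bounded, for instance when $T$ and $\Gamma$ are fixed. It is in 3EXPTIME in general.*

We define a reduced transition system, bound the height of its terms, and show that it satisfies the same formulae as $\Upsilon_{\mathcal K}$.

### 5.1 Reduced Transition System

Every term in a state is built from $\mathrm{ADOM}(A_0)$ by the functions of $\Gamma$. The *height* of such a term is $h(t)=0$ if $t\in\mathrm{ADOM}(A_0)$, and otherwise $h(f(t_1,\dots,t_k))=1+\max_i h(t_i)$.

A term $t\in\mathrm{ADOM}(A)$ is *minimal* in $A$ if $h(t)\le h(u)$ for all $u\in\mathrm{ADOM}(A)$ with $u\approx_A t$. A substitution is minimal if all its values are.

The *reduced system* $\Upsilon^{\min}_{\mathcal K}$ is defined like $\Upsilon_{\mathcal K}$, except that only minimal $\theta$ and minimal matches $\sigma$ are used. We write $\mathrm{DO}_{\min}$ for the resulting version of $\mathrm{DO}$. It still copies all of $\mathrm{EQ}(T,A)$, so (2) holds in both systems.

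**Example 1** Let $T=\emptyset$ and $A_0=\{C(c)\}$, and take one always enabled action with the effect
$$[C(x)]\rightsquigarrow\{C(x),\ x=f(x)\}.$$
The dependency graph is a single normal loop. Yet $\Upsilon_{\mathcal K}$ is infinite: once $c=f(c)$ is known, $f(c)$ is an answer to $[C(x)]$, which produces $f(f(c))$, and so on. In the reduced system only $c$ is minimal, and no terms other than $c$ and $f(c)$ appear. □

### 5.2 Bounding Heights

**Lemma 4** *Let $\mathcal K$ be weakly acyclic. In every state of $\Upsilon^{\min}_{\mathcal K}$, a term at position $p$ has height at most $\mathrm{rank}(p)$, and every term has height at most $r+1$.*

*Proof.* In $A_0$ all heights are $0$. Suppose the claim holds in $A$. The set $\mathrm{EQ}(T,A)$ has no new terms and fills no positions, so it suffices to consider $H\sigma$ for a minimal match $\sigma$ of an effect.

For a free variable $x$ of $q^+$, let $\rho(x)$ be the largest rank of a position at which $x$ occurs in $\mathit{rew}_T(q^+)$. By (1), some disjunct of the rewriting is true in $A/{\approx_A}$ under $\sigma$. Hence $x\sigma\approx_A u$, where $u$ is either a constant of $q^+$ or a term that occurs in $A$ at one of these positions. In both cases $u\in\mathrm{ADOM}(A)$ and $h(u)\le\rho(x)$. By minimality,
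$$h(x\sigma)\le\rho(x).$$
Thus all terms of $H\sigma$, including those in equalities, have height at most $r+1$.

Now consider the argument of an atom of $H$ at position $p$. If it is a constant, its height is $0$. If it is a variable $x$, a normal edge gives $h(x\sigma)\le\rho(x)\le\mathrm{rank}(p)$. If it is $f(x_1,\dots,x_k)$, special edges give $h(f(\vec x)\sigma)\le1+\max_i\rho(x_i)\le\mathrm{rank}(p)$. □

### 5.3 Preserving Behavior

Call two consistent ABoxes *equivalent*, written $A\sim B$, if

1. $(T,A)$ and $(T,B)$ have the same models, so that $\approx_A$ equals $\approx_B$; and
2. $\mathrm{ADOM}(A)$ and $\mathrm{ADOM}(B)$ meet the same classes of this congruence.

If $A\sim B$ and $\sigma\approx_A\sigma'$ pointwise, then for every ECQ $Q$,
$$T,A,\sigma\models Q\quad\text{iff}\quad T,B,\sigma'\models Q. \tag{3}$$
This follows by induction on $Q$, using condition 1 for atoms and condition 2 for quantifiers.

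A *bisimulation* is a relation $\mathcal B$ between states of $\Upsilon_{\mathcal K}$ and states of $\Upsilon^{\min}_{\mathcal K}$ such that, whenever $(A,B)\in\mathcal B$, we have $A\sim B$ and every successor of either state is $\mathcal B$-related to a successor of the other.

**Lemma 5** *The relation $\sim$ between the states of the two systems is a bisimulation.*

*Proof.* Let $A\sim B$, and write $\approx$ for their common congruence. Say that two sets of terms, substitutions, or assertions *coincide modulo* $\approx$ if they become equal when terms are replaced by their classes.

Every class that meets $\mathrm{ADOM}(B)$ contains a term minimal in $B$. So $\mathrm{ADOM}(A)$ and the set of minimal terms of $B$ coincide modulo $\approx$. By (3), for each rule $Q\mapsto\gamma$, the answers $\theta$ to $Q$ in $A$ and its minimal answers $\theta'$ in $B$ then coincide modulo $\approx$. It therefore suffices to fix such $\theta\approx\theta'$ and compare
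$$\begin{aligned}
A'&=\mathrm{DO}(T,A,\gamma\theta)=\mathrm{EQ}(T,A)\cup H_A,\\
B'&=\mathrm{DO}_{\min}(T,B,\gamma\theta')=\mathrm{EQ}(T,B)\cup H_B,
\end{aligned}$$
where $H_A$ and $H_B$ collect the instantiated heads.

Again by (3), the matches of an effect for $\theta$ in $A$ and its minimal matches for $\theta'$ in $B$ coincide modulo $\approx$. Since $\approx$ is a congruence, so do $H_A$ and $H_B$. By Lemma 2(a), each of $\mathrm{EQ}(T,A)$ and $\mathrm{EQ}(T,B)$ entails every equality in $\approx$. Hence $A'$ and $B'$ entail each other. In particular, both are consistent or neither is.

Their active domains are $\mathrm{ADOM}(A)\cup\mathrm{ADOM}(H_A)$ and $\mathrm{ADOM}(B)\cup\mathrm{ADOM}(H_B)$. These coincide modulo $\approx$, and hence modulo the coarser $\approx_{A'}$. So $A'\sim B'$ if they are consistent. □

The next lemma is the usual bisimulation invariance argument (Stirling, 2001). Persistence of equalities takes care of quantification across states.

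**Lemma 6** *$\Upsilon_{\mathcal K}$ and $\Upsilon^{\min}_{\mathcal K}$ satisfy the same closed $\mu\mathcal L_A$ formulae.*

*Proof.* Say that sets of states $X$ and $X'$ *agree on* $\mathcal B$ if $A\in X\Leftrightarrow B\in X'$ for all $(A,B)\in\mathcal B$. We prove the following by induction on $\Phi$.

> Let $\mathcal B$ be any bisimulation. Suppose that $v\approx_A v'$ pointwise for all $(A,B)\in\mathcal B$, and that $V(Z)$ and $V'(Z)$ agree on $\mathcal B$ for all $Z$. Then $(\Phi)^{\Upsilon_{\mathcal K}}_{v,V}$ and $(\Phi)^{\Upsilon^{\min}_{\mathcal K}}_{v',V'}$ agree on $\mathcal B$.

For an ECQ this is (3). The cases of $Z$, $\neg$, and $\wedge$ are immediate, and that of $\langle-\rangle$ follows from the matching of successors. For $\mu Z.\Psi$, corresponding ordinal approximants of the two fixpoints agree on $\mathcal B$. Indeed, they start empty, successor steps preserve agreement by the hypothesis for $\Psi$, and unions preserve it too. So the fixpoints agree.

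For $\exists x.\Psi$, let $(A,B)\in\mathcal B$ and let $t\in\mathrm{ADOM}(A)$ be a witness at $A$. Choose $t'\in\mathrm{ADOM}(B)$ with $t\approx_A t'$. By (2), the relation
$$\{(A',B')\in\mathcal B\mid t\approx_{A'}t'\}$$
is again a bisimulation, and it contains $(A,B)$. The hypothesis for $\Psi$, applied to this bisimulation with $v[x/t]$ and $v'[x/t']$, shows that $t'$ is a witness at $B$. The converse is symmetric.

The lemma follows by taking $\mathcal B$ to be $\sim$, which contains $(A_0,A_0)$, with $v=v'$ and empty predicate valuations. □

### 5.4 Putting It All Together

*Proof of Theorem 3.* By Lemma 6, it suffices to build $\Upsilon^{\min}_{\mathcal K}$ and evaluate $\Phi$ on it.

At most $|\mathcal K|$ terms have height $0$. If at most $b$ terms have height $\le i$, where $b\ge|\mathcal K|$, then at most $|\mathcal K|\,b^a\le b^{a+1}$ have height $\le i+1$. By Lemma 4, all states of the reduced system are therefore ABoxes over one set of at most $M$ terms, which we store with shared subterms. Each state has size polynomial in $M$, and the number of states is $S\le2^{\mathrm{poly}(M)}$. By Lemma 2(c), the successors of a state can be found in time $2^{\mathrm{poly}(M)}$ by trying all substitutions. So the whole system can be built in time $2^{\mathrm{poly}(M)}$.

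Evaluate $\Phi$ by recursion along its semantics. A quantifier ranges over at most $M$ terms, and a fixpoint is reached within $S+1$ iterations. This takes at most $(M+S+2)^{|\Phi|}$ recursive calls, each of cost $2^{\mathrm{poly}(M+|\Phi|)}$, which gives the stated bound.

Finally, $M$ is polynomial in $|\mathcal K|$ for bounded $r$ and $a$, and at most doubly exponential in general. □

## 6. Unbounded Rank and Arity

This section is not needed for Theorem 3. It shows that the proviso on $r$ and $a$ in the EXPTIME bound cannot simply be dropped.

A *tuple-generating dependency* (TGD) is a rule $\varphi(\vec x,\vec y)\to\exists\vec z.\psi(\vec x,\vec z)$ between conjunctions of relational atoms, where $\vec x$ lists the shared variables. The dependency graph of a set of TGDs has, from each body position of each $x\in\vec x$, normal edges to the head positions of $x$ and special edges to those of $\vec z$. Weak acyclicity is defined as before (Fagin et al., 2005). Deciding whether a database $D$ and a weakly acyclic set $\Delta$ of TGDs entail a boolean conjunctive query $q$ is 2EXPTIME-hard (Calì, Gottlob, & Pieris, 2010).

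**Theorem 7** *Verification of weakly acyclic KABs of unrestricted rank and arity is 2EXPTIME-hard, and hence not in EXPTIME.*

*Proof.* We reduce from the problem above by reifying relations. We may assume that no relation occurs twice in a body. To achieve this, give each body atom a private copy $R'$ of its relation $R$ and add $R(\vec x)\to R'(\vec x)$. This preserves entailment and weak acyclicity.

For a $k$-ary relation $R$, take a concept name $R_0$ and role names $R_1,\dots,R_k$. For an atom $\alpha=R(t_1,\dots,t_k)$ and an *identifier* $u$, put
$$\alpha^u=\{R_0(u),R_1(u,t_1),\dots,R_k(u,t_k)\}.$$
For a conjunctive query $\varphi$, obtain $\varphi^*$ by replacing each atom $\alpha$ with $\exists u.\bigwedge\alpha^u$.

Let $T=\emptyset$, and let $A_0$ contain $\alpha^{c_\alpha}$ for each $\alpha\in D$, with fresh constants $c_\alpha$. There is one action, which has no parameters and is always enabled. It copies all concept and role assertions, and for each TGD it has the effect
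$$[\exists\vec y.\varphi^*]\rightsquigarrow\bigcup_{\alpha\in\psi}\hat\alpha^{\,g_\alpha(\vec x)},$$
where $\hat\alpha$ is $\alpha$ with each $z\in\vec z$ replaced by $f_z(\vec x)$. The symbols $f_z$ and $g_\alpha$ are fresh for each TGD, and are constants if $\vec x$ is empty. We add $c=c$ to $A_0$ for every constant $c$ used.

As $T$ is empty and no predicate repeats in a condition, the reformulation algorithm leaves the conditions unchanged. Positions that hold identifiers have no outgoing edges other than normal loops. On the remaining positions, the dependency graph is that of $\Delta$ with normal loops added. So the KAB is weakly acyclic.

Each identifier describes exactly one fact, and no two distinct terms become equal. Hence the $n$-th state of the unique run encodes the result of $n$ rounds of the Skolemized TGDs on $D$. By Herbrand's theorem, $D\cup\Delta\models q$ iff $q$ holds after finitely many rounds, that is, iff the KAB satisfies $\mu Z.([q^*]\vee\langle-\rangle Z)$. The reduction is polynomial, and EXPTIME differs from 2EXPTIME by the time hierarchy theorem. □

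## 7. Related Work

### 7.1 Knowledge and Action Bases

The framework, the decidability theorem, and the plan of passing to a finite bisimilar system are due to Bagheri Hariri et al. (2012, 2013a). Their normalization of queries is, as they note, close to the singularization of Marnette (2009). They also remark that one may avoid introducing a term when an equal one is already present (2013a, end of Section 5), but they do not use this to prove finiteness. Our reduced system is in the spirit of that remark, with the choice of term governed by height.

Weak acyclicity has also been used for relational systems with external services (Bagheri Hariri et al., 2013b), where history-preserving bisimulations play the part of Lemma 6. Calvanese et al. (2013) treat inconsistency-aware KABs, again by means of a positive dominant.

### 7.2 Acyclicity and Equality in the Chase

Ranks of positions come from Fagin et al. (2005). It is well known that weak acyclicity bounds the depth of terms in the absence of equality (see, e.g., Calautti, Gottlob, & Pieris, 2022, Lemma 6.2). Cuenca Grau et al. (2013) point out that weak acyclicity tolerates equality when the chase replaces equal terms by representatives. The closest precedent for our choice of representatives is the chase of Carral and Urbani (2020), which merges deeper terms into shallower ones.

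What we add is that this choice can be made directly in the execution of a KAB, where facts are deleted, conditions contain negation, equality is a congruence, and formulae quantify across states. It then replaces both the normalization and the positive dominant.

## 8. Conclusions

Decidability of verification for weakly acyclic KABs rests on two independent facts. Restricting execution to minimal terms preserves all $\mu\mathcal L_A$ properties of any KAB, and under weak acyclicity it bounds the height of terms by the rank plus one. Counting terms gives EXPTIME for bounded rank and arity. For unrestricted rank and arity, we have not determined where the problem lies between 2EXPTIME and 3EXPTIME.
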